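# MuReP: The Optimal Computation–Regret Trade-off for World Model Predictive Control via Multilevel Re-Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many world model evaluations a controller needs in order to perform almost as well as model predictive control (MPC) that replans exactly at every step. Existing analyses bound the regret of particular replanning rules and leave this number open. We determine it for smooth, stabilizable, well-conditioned problems and for every time-varying profile of bias and noise in the prediction errors. The bounds match up to constant factors and $O(1)$ evaluations per step. For example, with $H$ control steps per time constant and noise of size $\sigma$, a planning regret of $\varepsilon$ per step costs $\Theta(H\log^2(1+\sigma/\sqrt\varepsilon))$ evaluations per step. The upper bound covers nonlinear models. It is attained by MuReP, which decides online both when and how deeply to replan, without knowing the error profile. The lower bound holds for linear-quadratic problems and against every randomized controller, whatever it precomputes or stores.

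## 1 Introduction

MPC with a learned world model spends most of its time evaluating that model. Predictions are imperfect, so plans become stale, and every replan calls the model many times. Cheng et al. (2026) pose the resulting design problem: minimize the number of function evaluations (NFE) while keeping the regret within $\varepsilon$ of that of every-step MPC. They bound the regret of periodic replanning, of threshold replanning, and of their adaptive rule AdaReP.

These bounds do not say how much computation is necessary, or whether any rule is close to optimal. Related guarantees are also upper bounds for particular schemes, including real-time iterations (Diehl et al., 2005; Karapetyan et al., 2023) and budgeted update schedules (Musavi et al., 2026). The lower bound of Li et al. (2019) concerns limited lookahead rather than limited computation. A lower bound on NFE must allow the controller to warm start, precompute feedback laws, reuse old rollouts, and correct many errors with one query.

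We solve the problem, up to constants, when the model can be evaluated and backpropagated through. The **key idea** is to count staleness at every scale. Let $N(a)$ be, roughly, the number of disjoint time intervals on which a stale plan would lose $a$, and let $H$ be the number of control steps per time constant. We show that reaching regret of order $\Delta N(\Delta)$ requires, and can be done with, on the order of

$$H\sum_{r\ge0}(r+1)\,N(2^r\Delta)$$

evaluations.

Our contributions are as follows.

- We prove a lower bound on NFE that holds for every controller and every error profile. We know of no earlier bound of this kind for MPC.
- We develop MuReP, a multilevel replanning rule that matches the bound with no logarithmic loss and no knowledge of the profile.
- We derive closed forms for stationary errors. We also show that thresholds which shrink as the prediction error grows can waste a factor $H^{1/3}$ in computation.

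## 2 Preliminaries

**Model Predictive Control.** A world model consists of dynamics $g_t$ and stage costs $f_t$ for $0\le t<T$. The real system follows

$$x_{t+1}=g_t(x_t,u_t)+w_t,$$

where $w_t$ is the prediction error. We write $|\cdot|$ for the Euclidean norm. Put $V_T=0$ and

$$Q_t(x,u)=f_t(x,u)+V_{t+1}(g_t(x,u)),\qquad V_t(x)=\min_uQ_t(x,u),$$

and let $\pi_t(x)$ be the minimizer. The ideal controller $\mathsf{MPC}^1$ plays $\pi_t(x_t)$. That is, it solves the whole remaining problem exactly at every step.

Models belong to the class $\mathfrak M(H,\kappa)$ of Appendix A.1. It describes smooth stabilizable systems sampled $H$ times per time constant, with conditioning bounded by $\kappa$. Positive constants $c,C$ depend only on $\kappa$, never on $H$, $T$, the dimension or the errors.

**Definition 2.1** (Error Profile). *The errors have profile $(\beta_t,\sigma_t)_{t<T}$ if, for a filtration $(\mathcal F_t)$ that contains the history up to the choice of $u_t$,*

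$$\big|\mathbb E[w_t\mid\mathcal F_t]\big|\le\beta_t,\qquad \mathbb E\big[|w_t-\mathbb E[w_t\mid \mathcal F_t]|^2\mid\mathcal F_t\big]\le\sigma_t^2 .$$

Taking $\sigma_t=0$ allows arbitrary state-dependent or adversarial errors of size $\beta_t$.

**Measuring Control Performance.** The *planning regret* of a controller is

$$\mathrm{PR}=\sum_{t<T}\big[Q_t(x_t,u_t)-V_t(x_t)\big].$$

It vanishes for $\mathsf{MPC}^1$. Telescoping gives

$$\sum_{t<T} f_t(x_t,u_t)=V_0(x_0)+\mathrm{PR}+\sum_{t<T}\big[V_{t+1}(x_{t+1})-V_{t+1}(x_{t+1}-w_t)\big].$$

Suppose the model is linear-quadratic, the errors are exogenous with $\beta_t=0$, and the actions are square integrable. Then the mean of the last sum does not depend on the controller, so

$$\mathbb E\,\mathrm{PR}=\mathbb E\big[\mathrm{Regret}(\mathsf{ALG})-\mathrm{Regret}(\mathsf{MPC}^1)\big].\tag{1}$$

This is the excess dynamic regret in the problem of Cheng et al. Section 4 relates PR to dynamic regret in general.

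**Measuring Computation.** Define the Hamiltonian $h_j(x,u,p)=f_j(x,u)+H\langle p,g_j(x,u)\rangle$. A *query* $(j,x,u,p)$ returns $f_j(x,u)$, $g_j(x,u)$ and $\nabla_{(x,u)}h_j(x,u,p)$. This is one forward and one backward pass through one step of the model.

At time $t$ the controller observes $x_t$, queries any stages at any points, and chooses $u_t$. Randomness, memory and all other computation are free. The exact plan from $x_0$, with its states and costates, is supplied in advance. Thus NFE, the total number of queries, measures replanning work.

## 3 Methodology

### 3.1 Theoretical Analysis

A plan made at time $s$ has drifted by time $t$ by a mean square amount of order at most

$$D(s,t)=\Big(\sum_{s\le j<t}\beta_j\Big)^2+\sum_{s\le j<t}\sigma_j^2,$$

provided $t-s=O(H)$. An *interval* is a set of integers $I=(s,b]\subseteq[1,T-1]$ with $b-s\le4H$. Its *staleness* is $S(I)=\sum_{t\in I}D(s,t)$. Let $S_{\max}=\max_IS(I)$.

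**Definition 3.1** (Staleness Count). *For $a,\Delta>0$, put*

$$N(a)=\max_{\mathcal I}\sum_{I\in\mathcal I}\min\Big\{1,\frac{S(I)}a\Big\},\qquad \Phi(\Delta)=\sum_{r\ge0}(r+1)N(2^r\Delta),$$

*where $\mathcal I$ ranges over families of disjoint intervals.*

The function $N(a)$ is nonincreasing. The function $aN(a)$ is nondecreasing, and it is constant for $a\ge S_{\max}$.

**Theorem 3.2** (Upper Bound). *For every model in $\mathfrak M(H,\kappa)$, every error profile and every $\Delta>0$, MuReP (Algorithm 1) satisfies*

$$\mathbb E\,\mathrm{PR}\le C\Delta N(\Delta),\qquad \mathbb E\,\mathrm{NFE}\le C\big(T+H\Phi(\Delta)\big).$$

*Its only parameters are $H$, $\kappa$ and $\Delta$.*

**Theorem 3.3** (Lower Bound). *There are absolute constants $\kappa_0,c_0>0$ with the following property. Fix $H$, $\Delta$ and a profile, and let $K=\lceil\log_2(2+S_{\max}/\Delta)\rceil$. Suppose the profile vanishes during the last $12KH$ steps. Then there are a random linear-quadratic model in $\mathfrak M(H,\kappa_0)$, of dimension $O(H^2K^5)$, and exogenous errors with this profile, such that every controller satisfies*

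$$\frac{\mathbb E\,\mathrm{PR}}{\Delta}+\frac{\mathbb E\,\mathrm{NFE}}{H}\ge c_0\,\Phi(\Delta).$$

*In particular, $\mathbb E\,\mathrm{PR}\le\frac{c_0}2\Delta N(\Delta)$ forces $\mathbb E\,\mathrm{NFE}\ge\frac{c_0}2H\Phi(\Delta)$. This holds even if the controller knows the profile and the law of the model.*

The condition on the last steps ensures that each error is followed by a future to plan for. Together, the theorems identify the optimal trade-off as the curve $\Delta\mapsto(\Delta N(\Delta),H\Phi(\Delta))$, up to constant factors on both axes and $O(T)$ queries.

**Corollary 3.4** (Stationary Errors). *Let $\kappa\ge\kappa_0$, $\beta_t=\beta$ and $\sigma_t=\sigma$. Put $\nu=\sigma^2/\varepsilon+\beta/\sqrt\varepsilon$, and suppose $\nu\ge C/H$. For all sufficiently large $T$, the least worst-case expected NFE that guarantees $\mathbb E\,\mathrm{PR}\le\varepsilon T$ over $\mathfrak M(H,\kappa)$ is*

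$$\Theta\big(TH\log^2(1+\sqrt\nu)\big).$$

Table 1: Optimal NFE per step for planning regret $\varepsilon$ per step.

| Errors | Target | Necessary and sufficient |
|:--|:--|:--|
| Noise only | $\sigma^2\le\varepsilon\le c\sigma^2H$ | $\Theta(H\sigma^2/\varepsilon)$ |
| Bias only | $\beta^2\le\varepsilon\le c\beta^2H^2$ | $\Theta(H\beta/\sqrt\varepsilon)$ |
| Either or both | $\varepsilon\le c(\beta^2+\sigma^2)$ | $\Theta\big(H\log^2\frac{\beta^2+\sigma^2}{\varepsilon}\big)$ |

The upper bound builds on exponential decay of sensitivity (Na & Anitescu, 2020; Shin et al., 2022; Lin et al., 2022). It also uses local warm starts (Rebeschini & Tatikonda, 2019) and overlapping Schwarz iterations (Na et al., 2022).

The lower bound belongs to oracle complexity (Nemirovski & Yudin, 1983). Dereziński et al. (2026) prove that one linear solve needs logarithmically many products, even with randomization, and they use hidden Haar matrices against one-sided solvers. Zhang et al. (2026) use fresh right-hand sides to defeat preprocessing. Hiding a matrix in a random product is an idea of Kilian (1988). Our construction makes these costs add over time and over lookahead distance inside one control problem.

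Appendix A states the supporting lemmas, and Appendix B contains the proofs.

### 3.2 MuReP: A Multilevel Replanning Mechanism

MuReP stores one plan $\zeta_j=(y_j,v_j,p_j)$ of states, actions and costates. It has three components.

1. **Repair.** The routine $\mathrm{Repair}(r)$ of Lemma A.4 rewrites the next $rH$ entries of the plan. Their error becomes at most $e^{-r}$ times the largest error in the old plan. The routine uses $O(Hr^2)$ queries.
2. **Drift.** The quantity $d_t=|x_t-\hat x_t|$ compares the state with the model rollout of the actions executed since the last repair.
3. **Clocks.** Level $i\ge0$ has a clock $\Theta_i$, a threshold $a_i=2^{2^i-1}\Delta$ and a strength $r_i=r_02^i$. Here $r_0$ is a large integer depending on $\kappa$. Shallow repairs do not reset deeper clocks, since they leave part of the error uncorrected.

Each clock acts when the accumulated cost of waiting reaches a fixed price, as in the acknowledgment rule of Dooly et al. (2001).

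---

**Algorithm 1** MuReP

Time $0$ counts as a repair of every level. Set all $\Theta_i=0$, play $u_0=v_0$, and set $\hat x_1=g_0(x_0,u_0)$. For $t=1,\dots,T-1$:

1. Observe $x_t$ and set $d_t=|x_t-\hat x_t|$.
2. For each $i$, let $\tau_i$ be the time of the last repair of level at least $i$. Add to $\Theta_i$ the energy
$$E_i(t)=d_t^2+\sum_{\substack{\text{repair times }s\\ \max(\tau_i,\,t-H)<s<t}}d_s^2 .$$
3. If some $\Theta_i\ge a_i$, make a *triggered* repair at the largest such level. Otherwise, if $H$ divides $t$, make a repair of level $0$.
4. A repair of level $i$ runs $\mathrm{Repair}(r_i)$, resets $\Theta_0,\dots,\Theta_i$ to zero, and sets $\hat x_t=x_t$.
5. Play $u_t=v_t$ and set $\hat x_{t+1}=g_t(\hat x_t,u_t)$.

---

All clocks that have never been reset are equal, so only finitely many need to be stored.

## 4 Analysis and Discussions

**High accuracy costs a squared logarithm.** To shrink an error by $e^{-r}$, a planner looks about $rH$ steps ahead and makes about $r$ passes over those steps. Theorem 3.3 shows that this product cannot be avoided by caching, precomputation or sampling. It applies in particular to CEM and MPPI, whose forward queries are weaker than ours.

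**The tolerated drift should grow with the prediction error.** Suppose the noise has size $\sigma$ and $1\le\sqrt\Delta/\sigma\le H$. A plan reaches staleness $\Delta$ after about $\sqrt\Delta/\sigma$ steps, when its drift is about $(\sigma^2\Delta)^{1/4}$. The error-dependent factor of AdaReP moves its threshold in the opposite direction.

The following example shows what this can cost. Let $H=\ell^3$ be large, $g_t=(1-\frac1{2H})x+u/H$ and $f_t=|x|^2+|u|^2$. The errors lie on distinct coordinate axes and have random signs. A first phase has $M\ell$ errors of size $\ell^{-1}$, and a second has $M\ell^2$ errors of size $\ell^{-2}$, with $M\ge H$. Then $N(a)=O(M/\sqrt a)$. Hence MuReP with $\Delta=1$ has regret $O(M)$ and uses $O(HM)$ queries.

Now take a rule that replans exactly, at a cost of at least $H$ queries, whenever the drift exceeds a threshold. Suppose the threshold is constant within each phase and is no larger in the first phase. Outside the last $H$ steps, $\pi_t(x)=-k_tx$ with $k_t=\Theta(1)$. Within a phase with errors of size $\sigma$, a plan of age $m$ therefore loses $\Theta(d_t^2)=\Theta(\sigma^2\min\{m,H\})$ per step. Regret $O(M)$ in the second phase forces a threshold $O(1/\ell)$. The rule then replans every $O(1)$ steps in the first phase and uses $\Omega(H^{1/3}\cdot HM)$ queries.

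**Sensitivity can act as a weight on errors.** Suppose the assumptions hold in known time-varying coordinates $M_tx$, for instance coordinates that are stretched before a sensitive part of the task. Both theorems then apply to the profile of the weighted errors $M_{t+1}w_t$.

**Planning regret controls dynamic regret.** Fix the realized errors. The true dynamics $g_t+w_t$ also belong to $\mathfrak M(H,\kappa)$. Let $\pi^w_t$ be their optimal policy. Dynamic regret is the planning regret in this true model, so Lemma A.2 gives

$$\mathrm{Regret}(\mathsf{ALG})\le C\,\mathrm{PR}+C\sum_t|\pi_t(x_t)-\pi_t^w(x_t)|^2 .$$

The last sum consists of the squared per-step errors of exact MPC at the visited states, in the sense of Lin et al. (2022).

## 5 Conclusion

The computation that predictive control needs is governed by a multiscale count of stale intervals. A hierarchy of clocks and repairs attains this count online, and in the worst case no controller improves on it beyond constant factors. The dependence on $\kappa$ remains open, as do the complexities in fixed dimension and with forward queries only.

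## References

- Y. Cheng, X. Ma, X. Wang, M. Yang, R. Su, H. Liu, X. Chen, S. Li, Q. Li. AdaReP: Adaptive re-planning under model mismatch for neural world-model predictive control. arXiv:2606.23079, 2026. Also circulated as *AdaReP: Plug-and-Play Acceleration for World Model Predictive Control using Adaptive Re-Planning*.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- M. Diehl, H. G. Bock, J. Schlöder. A real-time iteration scheme for nonlinear optimization in optimal feedback control. *SIAM J. Control Optim.*, 2005.
- D. Dooly, S. Goldman, S. Scott. On-line analysis of the TCP acknowledgment delay problem. *J. ACM*, 2001.
- A. Karapetyan, E. Balta, A. Iannelli, J. Lygeros. Closed-loop finite-time analysis of suboptimal online control. arXiv:2312.05607, 2023.
- J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.
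- Y. Li, X. Chen, N. Li. Online optimal control with linear dynamics and predictions: Algorithms and regret analysis. *NeurIPS*, 2019.
- Y. Lin, Y. Hu, G. Qu, T. Li, A. Wierman. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. *NeurIPS*, 2022.
- N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.
- S. Na, M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.*, 2020.
- S. Na, S. Shin, M. Anitescu, V. Zavala. On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. *IEEE Trans. Autom. Control*, 2022.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- P. Rebeschini, S. Tatikonda. Locality in network optimization. *IEEE Trans. Control Netw. Syst.*, 2019.
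- S. Shin, M. Anitescu, V. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.*, 2022.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

## A Theoretical Analysis

### A.1 Assumptions and Notations

Let $H\ge1$ be an integer and $\kappa\ge1$. The class $\mathfrak M(H,\kappa)$ consists of the $C^2$ models, in any dimensions, that satisfy the following at all $t,x,u$.

- **(A1) Lipschitz Dynamics.** $\|\partial_xg_t\|\le1+1/H$ and $\|\partial_ug_t\|\le1/H$.
- **(A2) Stabilizability.** There are matrices $K_t$, unknown to the controller, with $\|K_t\|\le\kappa$ and $\|\partial_xg_t+\partial_ug_tK_t\|\le1-1/(\kappa H)$.
- **(A3) Curvature.** There are a convex set $\mathcal P\ni0$ and a number $\mu\in[1/\kappa,\kappa]$ with the following properties for every $p\in\mathcal P$. First, $H^{-1}\nabla_xh_t(x,u,p)\in\mathcal P$. Second, $M=\nabla^2_{(x,u)}h_t(x,u,p)$ satisfies $\|M\|\le\kappa$ and
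$$z^\top Mz+\mu H\big(|y|^2-|\partial_xg_t\,y+\partial_ug_t\,v|^2\big)\ge|z|^2/\kappa\quad\text{for all }z=(y,v).$$

The last inequality is a differential form of the usual strict dissipativity condition. Two families satisfy the assumptions with $\kappa$ independent of $H$.

The first has linear, possibly unstable, dynamics obeying (A1) and (A2), with smooth strongly convex costs. Here $\mathcal P$ is the whole space and $\mu$ is small.

The second has nonlinear dynamics obeying (A1), with $\|\partial_xg_t\|\le1-1/H$ and second derivatives $O(1/H)$. Its cost is a possibly nonconvex state cost with bounded first and second derivatives, plus a large enough multiple of $|u|^2$. Here $\mathcal P$ is a ball and $\mu$ is large.

### A.2 Perturbation Analysis

The *window problem* on $[t_1,t_2)$ with data $(x,q)$, where $q\in\mathcal P$, minimizes

$$J(v)=\sum_{j=t_1}^{t_2-1}f_j(y_j,v_j)+H\langle q,y_{t_2}\rangle,\qquad y_{t_1}=x,\quad y_{j+1}=g_j(y_j,v_j).$$

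Any action sequence has costates $p_{t_2}=q$ and $p_j=H^{-1}\nabla_xh_j(y_j,v_j,p_{j+1})\in\mathcal P$. Its gradient is $\nabla_{v_j}J=\nabla_uh_j(y_j,v_j,p_{j+1})$, which costs $2(t_2-t_1)$ queries. Write $\zeta_j=(y_j,v_j,p_j)$. The *exact plan* $\zeta^t$ is the solution on $[t,T)$ with data $(x_t,0)$.

The first lemma is the known decay of sensitivity. We prove it because we need its scaling in $H$.

**Lemma A.1** (Decay). *Each window problem is $1/\kappa$-strongly convex. There are $C_0\ge 1$ and $\alpha\in(0,1]$, depending only on $\kappa$, such that the solutions for data $(x,q)$ and $(x',q')$ satisfy*

$$|\zeta_j-\zeta_j'|\le C_0\big(e^{-\alpha(j-t_1)/H}|x-x'|+e^{-\alpha(t_2-j)/H}|q-q'|\big).$$

Solutions are therefore characterized by stationarity. In particular, the restriction of a solution to a subwindow solves that subwindow with its own boundary data.

**Lemma A.2** (Per-Step Error). *We have $c|u-\pi_t(x)|^2\le Q_t(x,u)-V_t(x)\le C|u-\pi_t(x)|^2$.*

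**Lemma A.3** (Short Windows). *Fix $L\ge1$ and $\eta>0$. Take a window of length at most $3LH$ and initial actions that are each within $\delta$ of the optimal ones. Then $O_{\kappa,L,\eta}(H)$ queries produce a plan whose entries are each within $\eta\delta$ of the solution, with costates in $\mathcal P$.*

**Lemma A.4** (Repair). *Let $\zeta$ be a stored plan at time $t$ with costates in $\mathcal P$. For each integer $r\ge1$, a routine $\mathrm{Repair}(r)$ uses at most $CHr^2$ queries and changes only the entries $t\le j<t+rH$. The new costates lie in $\mathcal P$, and these entries satisfy*

$$|\zeta_j^{\rm new}-\zeta_j^t|\le e^{-r}\max_{l\ge t}|\zeta_l-\zeta_l^t| .$$

### A.3 Regret Analysis for MuReP

Put $\bar E_i(t)=0$ if a repair of level at least $i$ occurs at time $t$, and $\bar E_i(t)=E_i(t)$ otherwise.

**Lemma A.5** (Clocks). *The expected number of triggered repairs of level $i$ is at most $CN(a_i)$. Moreover, $\mathbb E\sum_t\bar E_i(t)\le Ca_iN(a_i)$.*

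**Lemma A.6** (Regret via Clocks). *If $r_0$ is large enough, then for every error sequence,*

$$\mathrm{PR}^{1/2}\le C\sum_{i\ge0}e^{-2^i}\Big(\frac{a_i}{\Delta}\sum_t\bar E_i(t)\Big)^{1/2}.$$

### A.4 Lower Bound for Arbitrary Controllers

We start with one hidden matrix.

**Lemma A.7** (Solving after Preprocessing). *Let $U$ be a Haar orthogonal $d\times d$ matrix. An algorithm makes at most $q_0$ adaptive products with $U$ or $U^\top$. It then receives side information that is independent of $U$ and of its own randomness, and that determines a uniform unit vector $X$. It makes at most $q$ further products and outputs $\hat y$. If $d\ge60(q+2)(q_0+q+1)$, then with probability at least $0.9$,*

$$|\hat y-(2I-U^\top)^{-1}X|\ge6^{-(q+2)}.$$

**The hard model.** For each depth $k=1,\dots,K$, fix a family $\mathcal I_k$ of disjoint intervals with positive staleness. The model is a direct sum of *gadgets*, one for each pair $\gamma=(I,k)$ with $I=(s,b]\in\mathcal I_k$. We take $x_0=0$, so the supplied plan is zero. Every stage cost includes $|u|^2$. Put

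$$\rho=1-\frac1{2H},\qquad \bar h=\sum_{l=0}^{H-1}\rho^{2l},\qquad\Gamma=\frac{4H^2}{\rho^{2H}\bar h}.$$

Since $\rho^{2H}\ge1/4$, we have $4H\le\Gamma\le64H$ and $\Gamma/\bar h\le256$.

A gadget has state registers $X,Z,Y,Y'\in\mathbb R^d$ and inputs $u^Z,u^Y\in\mathbb R^d$, where $d=1200HK^3$. Its registers are zero at time $s$. At each stage they are multiplied by $\rho$, with the following modifications.

1. **Acting.** At the stages in $I$, add $u^Z/H$ to $Z$.
2. **Loading.** At the $H$ stages starting from $b+5kH$, add $u^Y/(2H)$ to both $Y$ and $Y'$.
3. **Scrambling.** At each of the next $H$ stages $j$, also multiply $Y'$ by an independent Haar matrix $U_j$. Let $U$ be their product, with later stages on the left.
4. **Scoring.** At the next $H$ stages, add the cost
$$\frac\Gamma{\bar h}\Big(|Z-2Y+Y'|^2+|X-Y|^2+4|Y-Y'|^2\Big).$$
The last of these stages maps all four registers to zero.

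Draw an independent, uniformly random orthonormal frame $\xi,\xi_s,\dots,\xi_{b-1}$ in $\mathbb R^d$. For $s\le j<b$, the error $w_j$ has component $2^{-k}(\beta_j\xi+\sigma_j\xi_j)$ in the register $X$. There are no other errors.

Gadgets with disjoint lifetimes reuse coordinates, and idle registers are mapped to zero. The controller may know everything except the Haar matrices and the frames.

**Lemma A.8** (The Hard Model). *Under the hypothesis of Theorem 3.3, this model belongs to $\mathfrak M(H,\kappa_0)$ and has dimension $O(H^2K^5)$. The errors have the required profile. For $t\in I$, the $u^Z$ component of $\pi_t(x_t)$ is*

$$\lambda_t\big(\tfrac12(2I-U^\top)^{-1}X_t-Z_t\big),$$

*where $\lambda_t\ge e^{-Ck}$ is deterministic.*

For a gadget $\gamma=(I,k)$, we track three expectations:

- $L_\gamma$, the sum over $t\in I$ of the squared $u^Z$ component of $u_t-\pi_t(x_t)$;
- $q_\gamma$, the number of queries to its scrambling stages made at times in $I$;
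- $q'_\gamma$, the number of queries to those stages made at any time.

**Lemma A.9** (One Gadget). *There is an absolute constant $C_1$ such that*

$$\frac{q_\gamma}{Hk}+\frac{q'_\gamma}{H^2K^2}\le\frac12\quad\Longrightarrow\quad L_\gamma\ge e^{-C_1k}S(I).$$

## B Technical Proof

### B.1 Proof of the Perturbation Bounds

*Proof of Lemma A.1.* The Hessian of $J$ in a direction $v$ equals $\sum_jz_j^\top M_jz_j$, where $z_j=(y_j,v_j)$ follows the linearized dynamics from $y_{t_1}=0$. Summing (A3) shows that this is at least $\sum_j|z_j|^2/\kappa+\mu H|y_{t_2}|^2$. This proves strong convexity.

Now let $(y,v,p)$ denote the difference of two solutions, and put $z_j=(y_j,v_j)$. Average $\partial_xg_j$, $\partial_ug_j$ and the Hessian of $h_j$ along the segment joining the two arguments of $h_j$. Call the averages $A,B,M$. By convexity they satisfy the inequalities in (A1)–(A3), and

$$y_{j+1}=Ay_j+Bv_j,\qquad p_j=A^\top p_{j+1}+\tfrac1H(Mz_j)_x,\qquad 0=HB^\top p_{j+1}+(Mz_j)_u.\tag{2}$$

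These equations give

$$\langle p_j,y_j\rangle-\langle p_{j+1},y_{j+1}\rangle=\tfrac1Hz_j^\top Mz_j .$$

They also give $p_j=(A+BK_j)^\top p_{j+1}+\frac1H[(Mz_j)_x+K_j^\top(Mz_j)_u]$. With $\theta=1/(\kappa H)$, it follows that

$$|p_j|\le(1-\theta)|p_{j+1}|+2\theta\kappa^3|z_j|,\qquad |p_j|^2\le(1-\theta)|p_{j+1}|^2+4\theta\kappa^6|z_j|^2.\tag{3}$$

Define

$$W_j=\langle p_j,y_j\rangle+\mu|y_j|^2-\frac{|p_j|^2}{8\kappa^6},\qquad m_j=|z_j|^2+|p_{j+1}|^2 .$$

By (A3), (2) and (3),

$$W_j-W_{j+1}\ge\frac cHm_j,\qquad |W_j|+|W_{j+1}|\le Cm_j.\tag{4}$$

Hence, for some $\alpha\in(0,1]$, the positive part of $W_j$ contracts by $e^{-2\alpha/H}$ at each forward step. The negative part contracts by the same factor at each backward step. Completing squares gives $W_{t_1}\le C|y_{t_1}|^2$ and $W_{t_2}\ge-C|p_{t_2}|^2$. Thus $|W_j|\le CG_j^2$, where

$$G_j=e^{-\alpha(j-t_1)/H}|y_{t_1}|+e^{-\alpha(t_2-j)/H}|p_{t_2}|.$$

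Summing (4) over the stages $i\in[j-H,j+H)$ of the window gives $H^{-1}\sum_im_i\le CG_j^2$.

It remains to pass from averages to single entries. For $j-H\le i\le j$ in the window, (A1) gives

$$|y_j|\le e\Big(|y_i|+H^{-1}\sum_{i\le l<j}|v_l|\Big).$$

Average this over $i\in[j-H,j)$, or take $i=t_1$ if $j-H<t_1$. Cauchy–Schwarz then yields $|y_j|\le CG_j$. The same argument applied backward to (3) yields $|p_j|\le CG_j$. Finally, (A3) with $y=0$ shows that $M_{uu}\succeq I/\kappa$. The last equation of (2) therefore gives $|v_j|\le CG_j$. ∎

*Proof of Lemma A.2.* The function $Q_t(x,\cdot)$ is a partial minimum of a $1/\kappa$-strongly convex function, so it is $1/\kappa$-strongly convex.

By the envelope theorem, $\nabla V_{t+1}(x')=Hp(x')$, where $p(x')$ is the first costate of the optimal plan from $(t+1,x')$. This costate is $C_0$-Lipschitz by Lemma A.1. Hence $\nabla_uQ_t(x,u)=\nabla_uh_t(x,u,p(g_t(x,u)))$ is $C$-Lipschitz in $u$. Both inequalities follow. ∎

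*Proof of Lemma A.3.* Constants in this proof may depend on $L$. The first two equations of (2) hold for the difference of any two rollouts with the same data. Since the window has length $O(H)$, they give

$$\max_j(|y_j|+|p_j|)\le CH^{-1/2}\|v\|_2.\tag{5}$$

The same bound for linearized rollouts, together with the Hessian formula, shows that $J$ is $C$-smooth.

Run gradient descent with a small constant step $\tau\le1/\kappa$. Let $v^{(n)}$ be the action error after $n$ iterations. Strong convexity gives $H^{-1/2}\|v^{(n)}\|_2\le C(1-c)^n\delta$. The gradient at stage $j$ is the right side of the last equation of (2). Therefore (5) gives

$$|v_j^{(n+1)}|\le(1-\tau/\kappa)|v_j^{(n)}|+C(1-c)^n\delta .$$

So all actions, states and costates converge geometrically, uniformly in $j$ and $H$. A constant number of iterations suffices. ∎

*Proof of Lemma A.4.* Divide $[t,T)$ into consecutive cells of length $LH$, the last possibly shorter. Work on a copy of the plan.

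A *sweep* treats each cell as follows. Apply Lemma A.3 to the window formed by the cell and its two neighbors, and keep the result on the cell. Initial actions and boundary data come from the previous sweep. At a boundary equal to $t$ or $T$, use the exact value $x_t$ or $0$ instead.

Suppose the entries that are read lie within $\delta$ of $\zeta^t$. By Lemma A.1, the window solution is within $2C_0\delta$ of $\zeta^t$ throughout the window. On the cell it is within $2C_0e^{-\alpha L}\delta$, because each boundary is either exact or at distance at least $LH$. Choose an integer $L$ with $2C_0e^{-\alpha L}\le1/6$, and put $\eta=1/(6+12C_0)$. The new error on the cell is then at most $\delta/3$.

Run $r$ sweeps and copy back the first $rH$ entries. A cell reads at most two cells ahead, so these entries depend on at most $3r$ cells in each sweep. Processing only those cells costs $O(Hr^2)$ queries. ∎

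### B.2 Proof for MuReP

Consecutive repairs are at most $H$ steps apart. We use this throughout.

*Proof of Lemma A.5.* **A moment bound.** Fix a deterministic time $s_0$. Let $F(s_0,t)$ be the sum of $d_s^2$ over the $s\in(s_0,t]$ that satisfy two conditions: $s$ is a repair time or equals $t$, and the last repair before $s$ occurred at or after $s_0$. We claim that

$$\mathbb E\,F(s_0,t)\le CD(s_0,t)\qquad\text{for }t-s_0\le4H.\tag{6}$$

If no repair occurs in $[s_0,j]$, then $F(s_0,j+1)=0$. Otherwise $F(s_0,j+1)=F'+|\delta_j+w_j|^2$. Here $F'$ is the contribution of the repair times up to $j$, and $\delta_j=g_j(x_j,u_j)-g_j(\hat x_j,u_j)$ is computed after any reset at time $j$.

The case distinction, $F'$ and $\delta_j$ are all $\mathcal F_j$-measurable. In the second case, $F'+|\delta_j|^2\le(1+1/H)^2F(s_0,j)$. By Definition 2.1 and Minkowski's inequality, the numbers $z_j=(\mathbb EF(s_0,j))^{1/2}$ satisfy

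$$z_{j+1}^2\le\big((1+1/H)z_j+\beta_j\big)^2+\sigma_j^2 .$$

Induction gives $z_t\le(1+1/H)^{t-s_0}\big(\sum\beta_j+(\sum\sigma_j^2)^{1/2}\big)$, with sums over $s_0\le j<t$. This proves (6).

**Deterministic cuts.** Put $a=a_i$, and consider the blocks $B_k=(2(k-1)H,2(k+1)H]\cap[1,T-1]$ for $k\ge0$. Partition each block greedily into intervals. Close an interval as soon as its staleness reaches $a$, and call that time a *cut*. The last interval of a block may have smaller staleness. Blocks of equal parity are disjoint, so there are at most $2N(a)$ cuts.

For $t\in(2kH,2(k+1)H]$, let $s_0(t)$ be the left endpoint of its interval in $B_k$. Then $s_0(t)$ is a cut, or is zero, or is less than $t-2H$. In an interval $I=(s,b]$, the times that are not cuts contribute at most $\min\{a,S(I)\}$ to $\sum_tD(s,t)$. Hence

$$\sum_{t\text{ not a cut}}D(s_0(t),t)\le2aN(a).\tag{7}$$

**Epochs.** The repairs of level at least $i$ divide $[1,T-1]$ into epochs of the form $(s,s']$. Call an epoch *good* if it contains no cut. At most $2N(a)$ epochs are not good.

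Let $t$ lie in a good epoch $(s,s']$. Then $s_0(t)\le\max\{s,t-2H\}$. Every drift in $E_i(t)$ is measured from a repair at or after $\max\{s,t-2H\}$. Thus $E_i(t)\le F(s_0(t),t)$. By (6) and (7), the total energy of the good epochs has mean at most $CaN(a)$.

An epoch that ends with a triggered repair of level $i$ has $\sum E_i(t)\ge a$. Every epoch has $\sum\bar E_i(t)<a$. Both claims follow. ∎

*Proof of Lemma A.6.* Let $s(t)$ be the last repair time at or before $t$. Put $\varphi_t=|u_t-v_t^{s(t)}|$, the action error relative to the exact plan from that time.

For consecutive repair times $s'<s$, define

$$\tilde d_s=d_s+\frac eH\sum_{s'\le j<s}\varphi_j .$$

By (A1), $|x_s-y_s^{s'}|\le\tilde d_s$. The tail of $\zeta^{s'}$ is optimal from $y_s^{s'}$, so Lemma A.1 gives

$$|\zeta_j^s-\zeta_j^{s'}|\le C_0\tilde d_se^{-\alpha(j-s)/H}\qquad(j\ge s).\tag{8}$$

**An envelope for the stored plan.** Let $r(s,t)$ be the largest strength of a repair in $[s,t]$. We claim that after the decision at time $t$, for all $j\ge t$,

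$$|\zeta_j-\zeta_j^{s(t)}|\le C_0\sum_{0<s\le t}\tilde d_s\exp\Big(-\alpha\max\Big\{\frac{j-s}H,\ r(s,t)\Big\}\Big),\tag{9}$$

where $s$ runs over repair times. This holds at time $0$, and nothing changes at a time without a repair.

Consider a repair of strength $r$ at time $t$. By (8), just before the repair the bound holds relative to $\zeta^t$, with the old strengths and with strength $0$ for the new term $s=t$. Fix a term and let $r'$ be its old strength.

- If $j\ge t+rH$, the entry is unchanged. Since $(j-s)/H\ge r$, replacing $r'$ by $\max\{r',r\}$ does not change the term.
- If $j<t+rH$, apply Lemma A.4. Each term is largest at index $t$, and $\alpha\le1$. So the new term has exponent at most $-\alpha(r+\max\{(t-s)/H,r'\})$, which is at most $-\alpha\max\{(j-s)/H,r',r\}$.

This proves (9).

**Removing the feedback term.** Take $j=t$ in (9) and bound each maximum below by the average of its arguments. Since $r(s,t)\ge r_0$, we get

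$$\varphi_t\le C_0P_t+\frac{Ce^{-\alpha r_0/2}}H\sum_{j<t}e^{-\alpha(t-j)/2H}\varphi_j,\qquad P_t=\sum_{0<s\le t}d_se^{-\alpha(t-s)/2H}e^{-\alpha r(s,t)/2}.$$

For large $r_0$, the convolution has $\ell^2$ operator norm at most $1/2$. Therefore $\|\varphi\|_2\le2C_0\|P\|_2$.

**Grouping by level.** For $i\ge1$, let $\mathcal J_i(t)$ be the set of repair times $0<s\le t$ such that $[s,t]$ contains no repair of level at least $i$. If the highest level in $[s,t]$ is $i-1$, then $s\in\mathcal J_i(t)$ and $r(s,t)=r_02^{i-1}$. Taking $\alpha r_0\ge4$ gives

$$P_t\le\sum_{i\ge1}e^{-2^i}\sum_{s\in\mathcal J_i(t)}d_se^{-\alpha(t-s)/2H}.$$

Suppose $\mathcal J_i(t)$ is nonempty, so that $\Theta_i<a_i$ at time $t$. For $i'<i$ we have $E_{i'}\le E_i$. Hence $\mathcal J_i(t)$ contains at most $a_i/a_{i'}$ triggered repairs of level $i'$, and at most $2a_i/\Delta$ triggered repairs in all. Its other repairs occur at multiples of $H$. Thus

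$$\sum_{s\in\mathcal J_i(t)}e^{-\alpha(t-s)/2H}\le Ca_i/\Delta .$$

A given $s$ belongs to $\mathcal J_i(t)$ for some number $n_s$ of consecutive times starting at $s$. It contributes $d_s^2$ to $\bar E_i(t)$ at the first $\min\{n_s,H\}$ of them. Hence

$$\sum_t\sum_{s\in\mathcal J_i(t)}d_s^2e^{-\alpha(t-s)/2H}\le C\sum_sd_s^2\min\{n_s,H\}\le C\sum_t\bar E_i(t).$$

Cauchy–Schwarz and the triangle inequality now give

$$\|P\|_2\le C\sum_{i\ge1}e^{-2^i}\Big(\frac{a_i}\Delta\sum_t\bar E_i(t)\Big)^{1/2}.$$

Finally, $v_t^{s(t)}=\pi_t(y_t^{s(t)})$, and $\pi_t$ is $C_0$-Lipschitz. So

$$|u_t-\pi_t(x_t)|\le\varphi_t+C_0\Big(\bar E_0(t)^{1/2}+\frac eH\sum_{t-H<j<t}\varphi_j\Big).$$

Take $\ell^2$ norms and apply Lemma A.2. ∎

*Proof of Theorem 3.2.* Combine Lemmas A.5 and A.6 using Minkowski's inequality and $N(a_i)\le N(\Delta)$. This gives

$$(\mathbb E\,\mathrm{PR})^{1/2}\le C(\Delta N(\Delta))^{1/2}\sum_{i\ge0}e^{-2^i}\frac{a_i}\Delta .$$

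The series converges because $a_i/\Delta\le2^{2^i}$.

The rollouts $\hat x_t$ and the untriggered repairs use $O(T)$ queries. By Lemmas A.4 and A.5, the triggered repairs use at most $CH\sum_i4^iN(a_i)$ queries in expectation. For $i\ge1$, the terms $2^{i-1}\le r<2^i$ of $\Phi(\Delta)$ sum to at least $4^{i-1}N(a_i)$. The term $r=0$ equals $N(a_0)$. Hence $\sum_i4^iN(a_i)\le4\Phi(\Delta)$. ∎

### B.3 Proof of the Lower Bound

*Proof of Lemma A.7.* By symmetry we may replace $U^\top$ by $U$ in the target. Append one last product, $U\hat y$.

Maintain orthonormal lists $(\mathbf a_i)$ and $(\mathbf b_i)$ with $U\mathbf a_i=\mathbf b_i$. Replace a query to $U$ by its normalized component orthogonal to the earlier $\mathbf a$'s, and skip it if that component is zero. Treat queries to $U^\top$ in the same way using the $\mathbf b$'s. This changes no information.

Given the history, $U$ is uniform among the orthogonal matrices consistent with it, by invariance of Haar measure. So each answer is uniform on the unit sphere of a known subspace of dimension at least $d/2$.

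Let $\mathcal S$ be the span of all vectors in both lists before $X$ arrives. Number the later pairs $1,\dots,n$, where $n\le q+1$. Let $\mathcal S_i$ be the span of $\mathcal S$, $X$, the pairs before $i$, and the query vector of pair $i$. Its dimension is at most $2(q_0+q+1)$.

The squared projection of answer $i$ on $\mathcal S_i$ therefore has conditional mean at most $4(q_0+q+1)/d$. The same bound holds for the projection of $X$ on $\mathcal S$. By Markov's inequality and a union bound, with probability at least $0.9$ all these squared projections are at most $3/4$.

On this event, put $\mathbf c_0=X$ and $\mathbf c_i=2\mathbf a_i-\mathbf b_i$. Each $\mathbf c_i$ has distance at least $1/2$ from the span of $\mathcal S$ and the earlier $\mathbf c$'s. After projecting orthogonally to $\mathcal S$, the vectors $\mathbf c_0,\dots,\mathbf c_n$ span a parallelepiped of volume at least $2^{-(n+1)}$. The vectors $\mathbf c_1,\dots,\mathbf c_n$ span one of volume at most $3^n$. Hence

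$$\operatorname{dist}\big(X,\ \mathcal S+\operatorname{span}(\mathbf c_1,\dots,\mathbf c_n)\big)\ge\tfrac12\,6^{-(q+1)}.$$

Because of the appended product, $\hat y$ lies in the span of all the $\mathbf a$'s. So $(2I-U)\hat y$ belongs to the subspace just displayed. The claim follows from $\|2I-U\|\le3$. ∎

*Proof of Lemma A.8.* **Membership.** The dynamics matrices satisfy $\|A_t\|\le\rho$ and $\|B_t\|\le1/H$. This gives (A1), and (A2) with $K_t=0$. The cost Hessians are bounded by an absolute constant and dominate $\operatorname{diag}(0,2I)$. Convexity of the square gives

$$H\big(|y|^2-|A_ty+B_tv|^2\big)\ge|y|^2/2-2|v|^2 .$$

So (A3) holds with $\mu=1/2$ and $\mathcal P$ equal to the whole space.

A gadget lasts at most $(5k+7)H\le12KH$ stages. Its interval has positive staleness, so it starts before the final $12KH$ steps and ends within the episode. Gadgets of equal depth have distinct right endpoints $b$. Hence at most $12K^2H$ gadgets are active at once, and the dimension is $O(H^2K^5)$.

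**Profile.** Let $\mathcal F_t$ be generated by the model, the controller's randomness, all the vectors $\xi$, and all $\xi_j$ with $j<t$. Each $\xi_t$ has conditional mean zero by sign symmetry. At each time, at most one gadget of each depth receives an error. Since $\sum_k4^{-k}<1$, the errors have the required profile.

**Optimal action.** Let $\tau=b+(5k+2)H$ be the first scoring stage. Reaching $Y_\tau=y$ has minimal loading cost $\Gamma|y|^2$, and then $Y'_\tau=Uy$. Write $X,Z$ for the values of those registers at time $\tau$. Put $R=2I-U$ and $G=(R^\top)^{-1}$. Loading and scoring together cost

$$\Gamma\big(|Z-Ry|^2+|X-y|^2+4|y-Uy|^2+|y|^2\big).$$

Orthogonality gives $|Ry|^2=|y|^2+2|y-Uy|^2$. The bracket therefore equals

$$3|Ry|^2-2\langle Ry,Z+GX\rangle+|Z|^2+|X|^2 .$$

Its minimum over $y$ is $\frac23|Z-\frac12GX|^2$ plus a function of $X$ alone. The register $X$ cannot be controlled.

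For $t\in I$, put $c_j=\rho^{\tau-1-j}/H$. The optimal inputs $u^Z_t,\dots,u^Z_b$ thus minimize

$$\sum_{j=t}^b|u_j^Z|^2+\frac{2\Gamma}3\Big|\rho^{\tau-t}\big(Z_t-\tfrac12GX_t\big)+\sum_{j=t}^bc_ju_j^Z\Big|^2 .$$

This gives the stated action with

$$\lambda_t=\frac{(2\Gamma/3)\,c_t\,\rho^{\tau-t}}{1+(2\Gamma/3)\sum_{j=t}^bc_j^2}.$$

The denominator is bounded by an absolute constant. The numerator is at least $\rho^{2(\tau-t)}\ge4^{-(5k+6)}$. ∎

*Proof of Lemma A.9.* For a scrambling stage $j$, let $n_j$ count the queries to it at times in $I$, and let $n_j'$ count all queries to it. Averaging the hypothesis over the $H$ scrambling stages gives a deterministic $j$ with

$$\mathbb E\Big[\frac{n_j}k+\frac{n'_j}{HK^2}\Big]\le\frac12 .$$

So with probability at least $1/2$, we have both $n_j\le k$ and $n_j'\le HK^2$.

Reveal all Haar matrices except this gadget's $U_j$, and reveal the frames of all other gadgets. The product $U$ is Haar and independent of this information. A query to stage $j$ can be simulated with one product by $U$ and one by $U^\top$. Since $j>b$, the observations up to time $b$ depend on $U$ only through such queries.

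Fix $t\in I$ with $D(s,t)>0$. Reveal this gadget's frame just before time $s+1$. Nothing earlier depends on it. The vector $X_t$ is a function of the frame, and it is uniform on a sphere whose radius satisfies

$$|X_t|^2\ge4^{-k}\rho^{8H}D(s,t)\ge4^{-k-4}D(s,t).$$

By Lemma A.8, the action defines an estimate $\hat y=2(u_t^Z/\lambda_t+Z_t)$ of $GX_t$. The squared action error is $\lambda_t^2|\hat y-GX_t|^2/4$.

Stop the controller, with output zero, if it would exceed either query limit. Lemma A.7 applies to the stopped controller with $q_0=2HK^2$ and $q=2k$, by the choice of $d$. The stopped and original controllers agree with probability at least $1/2$. So the original controller has

$$|\hat y-GX_t|\ge6^{-(2k+2)}|X_t|$$

with probability at least $0.4$. Its expected squared action error at time $t$ is therefore at least $e^{-C_1k}D(s,t)$. Sum over $t\in I$. ∎

*Proof of Theorem 3.3.* Choose an absolute integer $l\ge1$ with $2^l\ge2e^{C_1}$. For each $k\le K$, let $\mathcal I_k$ attain $N(2^{lk}\Delta)$, and build the hard model from these families. For $\gamma=(I,k)$, put $\omega_\gamma=\min\{1,S(I)/(2^{lk}\Delta)\}$.

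If the hypothesis of Lemma A.9 holds for $\gamma$, then $L_\gamma\ge2^k\Delta\omega_\gamma\ge k\Delta\omega_\gamma$. If it fails, then $k\omega_\gamma\le k<2q_\gamma/H+2kq_\gamma'/(H^2K^2)$. In both cases,

$$k\omega_\gamma\le\frac{L_\gamma}\Delta+\frac{2q_\gamma}H+\frac{2kq'_\gamma}{H^2K^2}.\tag{10}$$

We sum the three terms over all gadgets.

- The costs are convex and contain $|u|^2$, so $\mathrm{PR}\ge\sum_t|u_t-\pi_t(x_t)|^2$. Thus $\sum_\gamma L_\gamma\le\mathbb E\,\mathrm{PR}$.
- Suppose a query to stage $j$ at time $t$ is counted in $q_{(I,k)}$. Then $(5k+1)H\le j-t<(5k+6)H$. The lookahead $j-t$ determines $k$, and then $t$ determines $I$. Thus $\sum_\gamma q_\gamma\le\mathbb E\,\mathrm{NFE}$.
- Each stage is a scrambling stage for at most $H$ gadgets of a given depth. Thus $\sum_\gamma kq_\gamma'\le HK^2\,\mathbb E\,\mathrm{NFE}$.

Summing (10) now gives

$$\sum_{k=1}^KkN(2^{lk}\Delta)\le\frac{\mathbb E\,\mathrm{PR}}\Delta+\frac{4\,\mathbb E\,\mathrm{NFE}}H.\tag{11}$$

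It remains to compare the left side with $\Phi(\Delta)$. For $l(k-1)\le r<lk$, monotonicity of $aN(a)$ gives $N(2^r\Delta)\le2^lN(2^{lk}\Delta)$. Hence

$$\Phi(\Delta)\le l^22^l\sum_{k\ge1}kN(2^{lk}\Delta).$$

Since $2^{lK}\Delta\ge S_{\max}$, we have $N(2^{lk}\Delta)=2^{-l(k-K)}N(2^{lK}\Delta)$ for $k\ge K$. The terms with $k>K$ therefore total at most a constant times the term $k=K$. So (11) proves the first claim. The second follows from $N(\Delta)\le\Phi(\Delta)$. ∎

### B.4 Proof for Stationary Errors

*Proof of Corollary 3.4.* For the lower bound, switch the errors off in the second half of the episode. They still obey the stationary profile, and Theorem 3.3 applies for large $T$. The estimates below hold for both profiles.

Write $D_m=\sigma^2m+\beta^2m^2$ for real $m>0$, and define $m(a)$ by $mD_m=a$. Where errors are active, an interval of length $m$ has staleness $\Theta(mD_m)$. Since $\min\{1/m,D_m/a\}\le1/m(a)$, we get

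$$N(a)\le \frac{CT}{\max\{1,m(a)\}}.$$

When $m(a)\le H$, tiling the first half with intervals of length $\lceil m(a)\rceil$ gives a matching lower bound. Also, $m(2^ra)\ge2^{r/3}m(a)$. There are two cases.

- If $1\le m(\Delta)\le H$, then $\Delta N(\Delta)=\Theta(TD_{m(\Delta)})$ and $\Phi(\Delta)=\Theta(T/m(\Delta))$. The equation $D_m=\varepsilon$ gives $1/m=\Theta(\nu)$.
- If $\Delta\le D_1$, then $\Delta N(\Delta)=\Theta(T\Delta)$ and $\Phi(\Delta)=\Theta(T\log^2(2+D_1/\Delta))$. At $\Delta=\varepsilon$, the logarithm is $\Theta(\log(2+\nu))$.

In both cases, a regret level of order $\varepsilon T$ corresponds to $\Phi(\Delta)=\Theta(T\log^2(1+\sqrt\nu))$. This expression changes by at most a constant factor when $\varepsilon$ does. The condition $\nu\ge C/H$ keeps the two values of $\Delta$ needed for Theorems 3.2 and 3.3 within these cases. It also makes the additive term $O(T)$ no larger than a constant times the main term. ∎

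## C Limitations

The assumptions are global and exclude constraints and nonsmooth contact. The constants depend on $\kappa$ and have not been optimized, and we report no experiments.

MuReP needs backward passes through the model. The lower bound covers planners that use only forward passes, but we do not claim that it is tight for them. It is also a dimension-free bound. Its hard instances have dimension polynomial in $H$ and $K$, independently of $T$, and models of small fixed dimension may be easier.

Both theorems concern planning regret. Its exact identification (1) with excess dynamic regret is established only for linear-quadratic models with exogenous errors of conditional mean zero.
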